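# An elementary proof of the eigenspectrum bound for smooth population codes

Claude

*Autonomous unpublished manuscript*

A neural code that depends smoothly on a few stimulus parameters can place little variance in its later principal components. Stringer et al. showed that if stimuli are uniformly distributed on a closed $d$-dimensional Riemannian manifold, and the response and its derivative have finite mean square, then the $n$th eigenvalue is $o(n^{-1-2/d})$. Their proof relies on Weyl's law for the Laplace–Beltrami operator. Here, we prove the same theorem by whitening components $n+1$ to $2n$ and moving each stimulus a short way toward a second, random one. The resulting estimate needs only the fundamental theorem of calculus, the Cauchy–Schwarz inequality and two changes of scale. Whitening also gives a short proof of the companion bound for response sets of finite upper Minkowski dimension.

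## Introduction

In mouse visual cortex, the variances of the principal components of stimulus responses have been reported to follow a power law [1]. Stringer, Pachitariu, Steinmetz, Carandini and Harris interpreted the exponent through a theorem: for stimuli spread uniformly over a closed $d$-dimensional manifold, a code with square-integrable response and derivative has eigenvalues decaying faster than $n^{-1-2/d}$ (Ref. [1], Supplementary Discussion, theorem 5).

The proofs of such bounds known to us all compare the principal components with a second system of functions, such as Laplacian eigenfunctions, Fourier modes or piecewise polynomials. One must establish how well that system approximates smooth functions, and then transfer this information to the eigenvalues through a variational principle. In Ref. [1], the first task is done by citing Weyl's law.

Here, we work with the principal components alone. A direct calculation shows that $n$ orthonormal functions need a total squared gradient of order at least $n^{1+2/d}$. Components $n+1$ to $2n$ become orthonormal after rescaling, and they receive a vanishing share of the code's finite squared gradient. These two facts give the theorem.

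## 1. Summary of results

Theorem 1 is the fractal bound (theorem 4 of Ref. [1]). If responses of finite mean square lie in a set of upper Minkowski dimension $d$, then $\lambda_n=O(n^{-1-2/d'})$ for every $d'>d$. We treat it first because it shows the method without any calculus.

Theorem 2 is the main result (theorem 5 of Ref. [1]). For uniform stimuli on a compact $d$-dimensional Riemannian manifold, a square-integrable response and derivative imply $\lambda_n=o(n^{-1-2/d})$. The proof occupies sections 3 and 5, and does not use theorem 1.

Corollary 2.1 shows that the same hypotheses give $\sum_n n^{2/d}\lambda_n<\infty$. Example 1 shows that on a flat torus, with derivatives taken in the weak sense, this is the only restriction on the eigenspectrum.

## 2. Relation to earlier work

Bounds on eigenvalues in terms of kernel smoothness go back to Weyl [2], and have an extensive theory [3, 4, 5]. For Sobolev functions on Euclidean domains and tori, corresponding rates appear in work on low-rank approximation (Ref. [6]; Ref. [7], proposition 15). Bounds in terms of covering numbers were obtained by Cobos and Kühn [8]. We claim no new decay rate.

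The gradient bound for orthonormal functions is also of a known type. In Euclidean space it is associated with Lieb and Thirring [9] and Li and Yau [10]. The closest argument to ours is Rumin's [11], which splits a vector of orthonormal functions into low and high frequencies and applies the triangle inequality (see Ref. [12], §2.2). Another approach divides space into small regions and uses the spectral gap of each [13, 14].

Three further devices are borrowed. Testing a family of functions against its own value at a point is familiar from Li's dimension estimates [15]. Balancing $r^{-d}$ against $r^2$ is how Nash inequalities are derived from local averaging [16]. Integrating along a segment between two random points is the usual proof of the Poincaré inequality on a convex set. Our contribution is to combine these in one calculation and apply it to a whitened block of principal components.

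## 3. Why must whitened components change quickly?

Let $s$ be a random stimulus, and let $\phi(s)$ be its response in a real separable Hilbert space $H$, with $\mathbb E\|\phi\|^2<\infty$. The map $T:u\mapsto\langle\phi(\cdot),u\rangle$ from $H$ to $L^2$ is Hilbert–Schmidt. The operator $TT^*$ has kernel $K(s,s')=\langle\phi(s),\phi(s')\rangle$, and has the same nonzero eigenvalues as the second-moment operator $T^*T$. We list them as $\lambda_1\ge\lambda_2\ge\cdots$, padding with zeros if necessary. Covariance eigenvalues are obtained by replacing $\phi$ with $\phi-\mathbb E\phi$. This preserves all our hypotheses, so both theorems hold under either convention.

Choose orthonormal eigenvectors $u_i$ of $T^*T$ for the nonzero eigenvalues. The principal components $\phi_i(s)=\langle\phi(s),u_i\rangle$ satisfy $\mathbb E[\phi_i\phi_j]=\lambda_i\delta_{ij}$. We put $\phi_i=0$ when $\lambda_i=0$.

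To *whiten* $n$ components with nonzero eigenvalues, we collect the functions $\phi_i/\sqrt{\lambda_i}$ into a vector $V(s)\in\mathbb R^n$. Its entries are orthonormal, so

$$
\mathbb E|V|^2=n,\qquad \mathbb E(e\cdot V)^2=1\quad\text{for every fixed unit vector }e. \tag{1}
$$

Informally, $V$ is long, yet its projection on any fixed direction is short, so it must keep turning as the stimulus changes. To make this precise for any vector-valued $V$, let $e_s=V(s)/|V(s)|$, or a fixed unit vector if $V(s)=0$. Then $|V(s)|=e_s\cdot V(s')+e_s\cdot(V(s)-V(s'))$ for any two stimuli $s,s'$, and therefore

$$
|V(s)|^2\le 2\big(e_s\cdot V(s')\big)^2+2\,|V(s)-V(s')|^2. \tag{2}
$$

Both theorems follow by averaging (2) over nearby pairs of stimuli.

## 4. From covering numbers to eigenvalues

Let $N_\delta(F)$ be the least number of balls of diameter $\delta$ that cover a set $F$. If $F$ has upper Minkowski dimension $d$ and $d'>d$, then by definition $N_\delta(F)\le\delta^{-d'}$ for all sufficiently small $\delta$.

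**Theorem 1.** *Suppose that $\mathbb E\|\phi\|^2<\infty$, and that $\phi(s)$ lies almost surely in a set $F\subset H$ of upper Minkowski dimension $d<\infty$. Then $\lambda_n=O(n^{-1-2/d'})$ for every $d'>d$.*

*Proof.* For large $N$, cover $F$ by at most $N$ balls of diameter $\delta=N^{-1/d'}$. Group the stimuli into classes $B_j$ according to the first ball containing their response, and discard classes of probability zero.

Suppose $\lambda_{4N}>0$, and let $V$ be the first $4N$ components, whitened. If $s,s'\in B_j$, then $|V(s)-V(s')|^2\le\delta^2/\lambda_{4N}$. Fix $s\in B_j$ and average (2) over $s'\in B_j$. By (1),

$$
|V(s)|^2\le\frac{2}{\mathbb P(B_j)}+\frac{2\delta^2}{\lambda_{4N}}.
$$

Taking the expectation over $s$ gives $4N\le 2N+2\delta^2/\lambda_{4N}$. Hence $\lambda_{4N}\le\delta^2/N=N^{-1-2/d'}$, which also holds if $\lambda_{4N}=0$. Monotonicity of $\lambda_n$ covers the remaining indices. ∎

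## 5. A finite derivative forces fast decay

Now let $S$ be a compact Riemannian manifold of dimension $d\ge1$, possibly with a smooth boundary, and draw $s$ from its normalized volume measure. For a vector-valued function, the squared magnitude of the gradient is the sum of the squared norms of its derivatives along an orthonormal basis of tangent vectors. Derivatives may be classical or weak. The weak reading is the more general, since an everywhere differentiable function with square-integrable gradient is weakly differentiable.

To obtain a nearby pair of stimuli, we take two independent points in a coordinate cube and move the first a fraction $r$ of the way to the second.

**Lemma.** *There is a constant $C>0$, depending only on $S$, such that for every $n$, every $V:S\to\mathbb R^n$ with $V$ and $\nabla V$ square-integrable, and every $0<r\le\frac12$,*

$$
\mathbb E|V|^2\le C\Big(r^{-d}\max_{|e|=1}\mathbb E(e\cdot V)^2+r^2\,\mathbb E|\nabla V|^2\Big). \tag{3}
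$$

*Proof.* Both sides are continuous in the Sobolev norm $(\mathbb E|V|^2+\mathbb E|\nabla V|^2)^{1/2}$, in which smooth functions are dense. We may therefore assume that $V$ is smooth.

First replace $S$ by the cube $Q=[0,1]^d$. For $x,z\in Q$, put $x_t=(1-t)x+tz\in Q$. Since $|z-x|^2\le d$, the fundamental theorem of calculus and Cauchy–Schwarz give

$$
|V(x)-V(x_r)|^2\le d\,r\int_0^r|\nabla V(x_t)|^2\,\mathrm dt.
$$

Inserting this in (2),

$$
|V(x)|^2\le 2\big(e_x\cdot V(x_r)\big)^2+2d\,r\int_0^r|\nabla V(x_t)|^2\,\mathrm dt.
$$

Integrate over $x,z\in Q$. In the first term, hold $x$ fixed: then $e_x$ is fixed, and $z\mapsto x_r$ is a dilation of $Q$ into itself with Jacobian $r^d$. In the second term, hold $z$ and $t$ fixed: then $x\mapsto x_t$ is a dilation of $Q$ into itself with Jacobian $(1-t)^d\ge2^{-d}$. Thus

$$
\int_Q|V|^2\le 2r^{-d}\max_{|e|=1}\int_Q(e\cdot V)^2+2^{d+1}d\,r^2\int_Q|\nabla V|^2. \tag{4}
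$$

Now cover $S$ by finitely many closed coordinate cubes $\kappa_1(Q),\dots,\kappa_J(Q)$, which may overlap. On each, the metric is continuous and positive definite, and so is comparable to the Euclidean metric. There is therefore an $A\ge1$, depending only on $S$ and this cover, such that for every measurable $f\ge0$ and every $j$,

$$
\mathbb Ef\le A\sum_{k=1}^J\int_Q f\circ\kappa_k,\qquad
\int_Q f\circ\kappa_j\le A\,\mathbb Ef,\qquad
|\nabla(V\circ\kappa_j)|^2\le A\,|\nabla V|^2\circ\kappa_j.
$$

The last inequality holds for each entry of $V$ separately, so $A$ does not depend on $n$. Apply (4) to each $V\circ\kappa_j$ and add. This gives (3) with $C=2^{d+1}dJA^3$. ∎

The main theorem follows by applying the lemma to a single block of components.

**Theorem 2.** *Let $s$ be uniformly distributed on a compact Riemannian manifold of dimension $d\ge1$. If $\mathbb E\|\phi\|^2$ and $\mathbb E\|\nabla\phi\|^2$ are finite, then $\lambda_n=o(n^{-1-2/d})$.*

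*Proof.* Put $g_i=\mathbb E|\nabla\phi_i|^2$. Because the $u_i$ are orthonormal, Bessel's inequality gives $\sum_i g_i\le\mathbb E\|\nabla\phi\|^2<\infty$.

Let $n\ge2^{d+1}C$, suppose $\lambda_{2n}>0$, and let $V$ be components $n+1,\dots,2n$, whitened. Then $\mathbb E|\nabla V|^2=\sum_{n<i\le2n}g_i/\lambda_i$, and each $\lambda_i$ in this sum is at least $\lambda_{2n}$. By (1) and (3),

$$
n\le Cr^{-d}+\frac{Cr^2}{\lambda_{2n}}\sum_{n<i\le2n}g_i.
$$

Choose $r=(2C/n)^{1/d}\le\frac12$, so that the first term on the right is $n/2$. Rearranging,

$$
\lambda_{2n}\le\Big(\frac{2C}{n}\Big)^{1+2/d}\sum_{n<i\le2n}g_i, \tag{5}
$$

which also holds if $\lambda_{2n}=0$. The sum tends to zero because $\sum_i g_i$ converges. Since $\lambda_{2n+1}\le\lambda_{2n}$, the theorem follows. ∎

Summing (5) over $n$ gives a little more. This refinement can also be extracted from the proof in Ref. [1], using summation by parts.

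**Corollary 2.1.** *Under the hypotheses of theorem 2, $\sum_n n^{2/d}\lambda_n<\infty$.*

*Proof.* At most $i/2$ integers $n$ satisfy $n<i\le2n$, and each has $1/n\le2/i$. So (5) gives

$$
\sum_{n\ge2^{d+1}C}n^{2/d}\lambda_{2n}\le(2C)^{1+2/d}\sum_i g_i\sum_{i/2\le n<i}\frac1n\le(2C)^{1+2/d}\,\mathbb E\|\nabla\phi\|^2.
$$

The odd terms are again controlled by $\lambda_{2n+1}\le\lambda_{2n}$. ∎

**Example 1.** On the torus $S=(\mathbb R/2\pi\mathbb Z)^d$, every non-increasing sequence $\lambda_n\ge0$ with $\sum_n n^{2/d}\lambda_n<\infty$ is the eigenspectrum of a square-integrable code with square-integrable weak derivative. The construction is the $d$-dimensional form of example 2 of Ref. [1].

Take the orthonormal functions $\sqrt2\cos(k\cdot s)$ and $\sqrt2\sin(k\cdot s)$, with one $k$ from each pair $\pm k\in\mathbb Z^d\setminus\{0\}$. List them as $w_1,w_2,\dots$ in order of increasing $|k|$, and let $k_n$ be the frequency of $w_n$. For each integer $m\ge1$, at least $m^d$ of them have $|k|\le m\sqrt d$, so $|k_n|\le2\sqrt d\,n^{1/d}$. For an orthonormal sequence $u_n$ in $\ell^2$, set

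$$
\phi(s)=\sum_n\sqrt{\lambda_n}\,w_n(s)\,u_n.
$$

This series and its gradient converge in mean square, since $\sum_n\lambda_n\le\sum_n\lambda_n|k_n|^2\le4d\sum_n n^{2/d}\lambda_n$. The eigenvalues of $\phi$ are the prescribed $\lambda_n$.

## Discussion

The proof of theorem 5 in Ref. [1] uses Green's identity, the eigenbasis of the Laplace–Beltrami operator, Weyl's law, a majorization argument relating two orthonormal bases, and a passage from eigenvalue tail sums to single eigenvalues. None of these is needed above.

The shortest alternative we know replaces Weyl's law by approximation with piecewise constant functions. It proves the Poincaré inequality on a cube, subdivides each chart into small cubes, and invokes the optimality of principal components among subspaces of a given dimension. It then converts the resulting tail bound to a bound on $\lambda_n$, and adds a truncation step to improve $O$ to $o$. Our lemma takes about as much work as the first of these steps, together with the finite cover that both proofs need. The other steps are replaced by the single substitution leading to (5).

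Inequality (5) also shows where each part of the conclusion comes from. The exponent $1$ counts the $n$ components in the block. The exponent $2/d$ reflects the distance $n^{-1/d}$ over which their whitened values must change. The decay is strictly faster than $n^{-1-2/d}$ because all the blocks draw on one finite total, $\mathbb E\|\nabla\phi\|^2$.
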